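# Possibilistic Networks: P versus NP-Complete Dichotomies for Min-Based and Weighted Product-Based MAP and MPE Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Levray, Benferhat and Tabia proved that the MAP and MPE decision problems are NP-complete in possibilistic networks. This paper determines which local tables cause that hardness. Fix any finite library of rational conditional possibility tables over any finite domain, and allow evidence on any number of variables. For min-based networks built from the library, we prove that both problems are polynomial or NP-complete, according to a decidable condition on the tables. We also prove a dichotomy for product-based networks in which each table may be raised to a positive integer power, written in unary. There, either one explicit algorithm based on linear programming answers all queries in polynomial time, or the problems are NP-complete. In both settings, hardness already occurs on networks whose depth is bounded by a constant depending on the library.

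## 1 Introduction

A possibilistic network describes a possibility distribution by a directed acyclic graph (DAG) with a conditional table at each node. The tables are combined by the minimum in the ordinal setting and by the product in the numerical one. Given some evidence, an MPE query asks for a most plausible state of all other variables. A MAP query asks for a most plausible state of some of them.

Levray, Benferhat and Tabia [15] showed that the associated decision problems are NP-complete in both settings. Their theorem concerns the class of all networks. A model, however, is often assembled from a few kinds of tables, such as priors, logical gates and uncertain rules. The theorem does not say whether inference with a given library of tables is hard, or whether its complexity can lie strictly between P and NP-complete.

We answer these questions for every finite library over every finite domain, with unrestricted graphs and evidence.

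- **Min-based networks (Theorem 1).** Inference is polynomial if every cut of the library has a *cyclic selector*, a finite object whose existence can be tested. Otherwise it is NP-complete.
- **Product-based networks with exponents (Theorem 2).** Inference is polynomial if the support of the library has a cyclic selector and a specified linear program is always exact. Otherwise it is NP-complete. Thus a single network on which that program is inexact certifies NP-hardness.

The hardness results of [15] follow from the case of one library with two Boolean tables. We also obtain an explicit min-based classification for Boolean variables, a dichotomy for positivity of evidence in Bayesian networks, and a dichotomy for multi-output circuit satisfiability over all finite algebras of finite signature.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the results and Section 5 outlines their proofs. Section 6 gives a reduction common to both settings. Sections 7 and 8 treat min-based and product-based networks in turn.

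## 2 Background notions

All variables range over a finite set $D$. Throughout, $p$ is the least prime greater than $|D|$, and logarithms are in base 2.

A *table* with $r\ge0$ parents assigns a rational degree $\theta(y\mid x)\in[0,1]$ to each row $(x,y)\in D^r\times D$. It is normalized: $\max_y\theta(y\mid x)=1$ for every $x$. A *library* $\Gamma$ is a finite set of tables.

A *$\Gamma$-network* is a DAG in which each node $v$ has a table $\theta_v\in\Gamma$ and an ordered list $pa(v)$ of distinct parents of the required length. A *weighted* network also has a positive integer exponent $w_v$ at each node. The chain rules give a configuration $x$ the degree

$$\pi_m(x)=\min_v\theta_v(x_v\mid x_{pa(v)})\qquad\text{or}\qquad\pi_*(x)=\prod_v\theta_v(x_v\mid x_{pa(v)})^{w_v}.$$

A power of a normalized table is normalized, so a weighted network is an ordinary product-based network. In terms of ranks, the exponent multiplies the degrees of surprise $-\log\theta_v$.

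An *instance* is a network together with evidence $e$, which assigns values to some nodes. The possibility $\Pi(e)$ is the largest degree of a configuration extending $e$.

For $t\in(0,1]$, the *cut* $\Gamma_t$ consists of the relations $\{(x,y):\theta(y\mid x)\ge t\}$ with $\theta\in\Gamma$. There are finitely many cuts. The cut at the least positive degree is the *support* of $\Gamma$. By normalization, each relation $G$ in a cut is *total*: every $x$ has some $y$ with $(x,y)\in G$.

We also consider instances whose nodes carry total relations $G_v$. A configuration is *feasible* if it extends $e$ and satisfies every $G_v$. The instance is feasible if such a configuration exists. For product-based instances, feasibility refers to the support.

## 3 Related works and motivations

### 3.1 Known classifications

The closest result on possibilistic networks is that of [15], first presented for MAP in [3]. Cozman and Mauá [7] studied how inference in Bayesian networks depends on the logical language that specifies the tables.

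Constraint satisfaction problems (CSPs) with a fixed set of relations were classified by Schaefer [16] on the Boolean domain, and by Bulatov [5] and Zhuk [19] on all finite domains. The classification of valued CSPs combines these results with those of Kozik and Ochremiak [14] and Kolmogorov, Krokhin and Rolínek [12].

Networks with free roots and deterministic tables are circuits. Idziak and Krzaczkowski [11] characterized multi-output circuit satisfiability for algebras in congruence modular varieties, with hardness established for some quotient of the algebra. For a single circuit equation, there is evidence of intermediate complexity [10].

### 3.2 Networks versus constraint problems

A CSP may impose any relation on any variables. In a network, every variable is the output of exactly one table, and cycles are forbidden. This changes the boundary of tractability.

**Example 1.** Let $D=\{0,1,2\}$. Take the vacuous prior, whose degrees are all 1, and the $0/1$ table allowing exactly $y\ne x$. The CSP of these relations is 3-colouring. The networks are forests, and inference is polynomial.

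Hardness therefore does not transfer from the CSP of the tables. We instead associate a constraint language with each *network*. These languages have unbounded domain size, so their separate tractability does not give an algorithm for the library. Most of the proof is spent closing this gap.

## 4 Inference over a library of tables

**Definition 1.** The problem $\pi_m$-**D-MPE**$(\Gamma)$ is as follows.

*Input:* a $\Gamma$-network, evidence $e$, and a rational $t\in(0,1]$.

*Question:* is $\Pi(e)\ge t$ under the min-based chain rule?

The problem $\pi_*$-**D-MPE**$(\Gamma^+)$ asks the same question for weighted $\Gamma$-networks under the product-based rule, with exponents in unary. The **D-MAP** versions also receive a set $Q$ of unobserved variables and ask whether $\Pi(q,e)\ge t$ for some instantiation $q$ of $Q$.

Since $\max_q\Pi(q,e)=\Pi(e)$, the MAP and MPE versions have the same answer. They belong to NP because the degree of a configuration can be computed in polynomial time.

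**Definition 2.** Let $\Delta$ be a finite set of total relations and let $O\subseteq D$. A *cyclic selector* for $(\Delta,O)$ is a map $F:D^p\to2^D$, possibly with empty values, such that:

- **(S1)** $F(a_1,\dots,a_p)=F(a_2,\dots,a_p,a_1)$.
- **(S2)** $F(a,\dots,a)\subseteq\{a\}$ for every $a\in O$.
- **(S3)** Let $G\in\Delta$ and $(x^1,y^1),\dots,(x^p,y^p)\in G$. If $x_i\in F(x_i^1,\dots,x_i^p)$ for every parent position $i$, then $(x,y)\in G$ for some $y\in F(y^1,\dots,y^p)$.

The set $O$ lists the values that may be observed. When it is not mentioned, $O=D$. The existence of a selector is decidable by enumeration.

**Example 2.** In Example 1, $F(a_1,\dots,a_p)=\{a_1,\dots,a_p\}$ is a cyclic selector. If the $y^j$ are all equal, their value differs from every $x^j$. Otherwise one of them differs from any given $x$.

**Theorem 1.** *Let $\Gamma$ be a library, used with the min-based chain rule.*

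1. *If every cut of $\Gamma$ has a cyclic selector, then $\Pi(e)$ and optimal MAP and MPE instantiations are computable in polynomial time.*
2. *Otherwise $\pi_m$-**D-MAP**$(\Gamma)$ and $\pi_m$-**D-MPE**$(\Gamma)$ are NP-complete, even for a fixed threshold and networks of depth at most $|D|^{p+1}+1$.*

For the product, we use the pruned linear relaxation of [12].

**Definition 3.** Let $I$ be a feasible weighted instance, and let $D_v$ be the set of values that $v$ takes in feasible configurations. The program $LP(I)$ chooses, for each $v$, a probability distribution $\mu_v$ on the rows $(x,y)$ with $\theta_v(y\mid x)>0$ and $y\in D_v$. For every parent $u$ of $v$, the law of $x_u$ under $\mu_v$ must equal the law of $y$ under $\mu_u$. The objective is to minimize

$$\sum_v w_v\,\mathbb E_{\mu_v}[-\log\theta_v(y\mid x)].$$

The optimum is at most $-\log\Pi(e)$. We call $LP(I)$ *exact* when equality holds.

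**Theorem 2.** *Let $\Gamma$ be a library, used with the product-based chain rule and unary exponents.*

1. *If the support of $\Gamma$ has a cyclic selector and $LP(I)$ is exact for every feasible weighted instance $I$, then $\Pi(e)$ and optimal MAP and MPE instantiations are computable in polynomial time.*
2. *Otherwise $\pi_*$-**D-MAP**$(\Gamma^+)$ and $\pi_*$-**D-MPE**$(\Gamma^+)$ are NP-complete, even for networks whose depth is bounded by a constant depending on $\Gamma$.*

## 5 Overview of the solution

### 5.1 Background on constraint satisfaction

A *polymorphism* of a set of relations is an operation that preserves each of them when applied coordinatewise. An operation $f$ is *idempotent* if $f(a,\dots,a)=a$ for all $a$. It is *cyclic* if it has arity at least 2 and is invariant under the cyclic shift of its arguments. It is *symmetric* if it is invariant under all permutations of its arguments.

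We use four published results. Facts 2 and 3 concern the CSP of finitely many relations on a finite set $S$. They do not require idempotency, by the usual passage to a core.

**Fact 1** [1]. If $f$ is an idempotent cyclic operation on a finite set $Y$ and $q>|Y|$ is prime, then some cyclic operation of arity $q$ is a composition of $f$ and projections.

**Fact 2** [1, 6]. If there is no cyclic polymorphism of arity $q$ for some prime $q>|S|$, the CSP is NP-complete.

**Fact 3** [5, 19]. If there is a cyclic polymorphism, the CSP is in P.

**Fact 4** [18]. For every real matrix $M$ there are vectors $\lambda,w\ge0$ such that $M\lambda\le0$, $M^\top w\ge0$, and every coordinate of $\lambda+M^\top w$ is positive. As solutions of a linear system, they can be chosen in the field generated by the entries of $M$.

### 5.2 Description of the solution

We replace the value of a node by its *history*, which also records the values that led to it. The proof then has three steps.

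- If the histories of some instance admit no cyclic operation preserving optimal solutions, an NP-complete CSP reduces to inference (Section 6).
- In the min-based setting, a cyclic operation on the histories of one large instance yields a selector. The selector reduces inference to a tractable CSP on subsets of $D$ (Section 7).
- In the product-based setting, a cyclic operation preserving optimal solutions yields symmetric ones, which round the linear program (Section 8).

Several tools are adapted from earlier work. Lemmas 1 and 2 and the use of optimal solutions in Proposition 1 follow the theory of valued CSPs [9, 14, 17]. Lemma 3 is the argument of [2] for combining cyclic operations on a quotient and on its classes. Lemmas 7 and 8 adapt the symmetrization method of [12, 13]. Our lifts are graph fibrations [4], and CSPs on subsets go back to [8]. The steps specific to networks are the use of histories, the extraction of a selector in Proposition 3, and Lemmas 4 and 6.

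## 6 From constraint satisfaction to querying a network

### 6.1 Definition of the template associated with an instance

**Definition 4.** A *template* $\mathbf A$ over a DAG consists of nonempty finite sets $A_v$, cost functions $c_v:A_v\to\mathbb R_{\ge0}$, and *restriction* maps $\sigma\mapsto\sigma|_u$ from $A_v$ to $A_u$ for each parent $u$ of $v$.

A *fibre* is an equivalence class of elements of $A_v$ having the same restrictions. A *subtemplate* is a family of nonempty subsets closed under restrictions. An *operation* of arity $k$ is a family of maps $f_v:A_v^k\to A_v$ satisfying

$$f_v(\sigma^1,\dots,\sigma^k)|_u=f_u(\sigma^1|_u,\dots,\sigma^k|_u).$$

We omit the subscript $v$ when it is clear.

**Definition 5.** A *lift* is a finite DAG whose nodes have *types* in the original DAG. A node of type $v$ has exactly one parent of type $u$ for each $u\in pa(v)$, and no other parent.

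A *solution* gives each node of type $v$ an element of $A_v$ whose restrictions are the elements given to its parents. For real weights $w_z\ge0$, the cost of a solution $s$ is $\sum_z w_zc(s(z))$. Operations act on solutions node by node. We write $\mathcal C(\mathbf A)$ for the set of operations that map optimal solutions to optimal solutions in every weighted lift.

The set $\mathcal C(\mathbf A)$ contains the projections and is closed under composition. The depth of a lift is at most that of the original DAG.

**Definition 6.** Let $I$ be an instance with total relations $G_v$. Recursively, a *history* of $v$ is a tuple $\sigma=(y;(\sigma_u)_{u\in pa(v)})$ such that each $\sigma_u$ is a history of $u$, the value $y$ respects the evidence at $v$, and

$$\big((\operatorname{val}\sigma_u)_{u\in pa(v)},\,y\big)\in G_v.$$

Here $\operatorname{val}\sigma=y$ and $\sigma|_u=\sigma_u$. If every node has a history, the histories form a template $\mathbf A(I)$. For feasibility questions its costs are zero. For product-based questions, $c_v(\sigma)$ is $-\log\theta_v$ of the displayed row.

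A history may give different values to an ancestor reached along different paths.

Every lift of $I$ becomes an instance when each node receives the table and the evidence of its type. Taking values is then a bijection between its solutions in $\mathbf A(I)$ and its feasible configurations. In the product-based case, if the weights are the exponents, the cost of a solution is $-\log\pi_*$ of its configuration.

### 6.2 Operations that preserve optimal solutions

A *fractional polymorphism* is a random operation $f$ of fixed arity $k$ such that, for every $v$ and all $\sigma^1,\dots,\sigma^k\in A_v$,

$$\mathbb E\,c_v(f(\sigma^1,\dots,\sigma^k))\le\frac1k\sum_jc_v(\sigma^j).\tag{1}$$

The *power lift* $\mathbf A^k$ has a node $(v,a)$ of type $v$ for each $a\in A_v^k$, with parents $(u,a|_u)$. Its solutions are exactly the operations of arity $k$.

**Lemma 1.** *The support of every fractional polymorphism lies in $\mathcal C(\mathbf A)$. For each $k$, the set of $k$-ary members of $\mathcal C(\mathbf A)$ is both the support of a fractional polymorphism and the set of optimal solutions of $\mathbf A^k$ for suitable weights. These weights can be chosen in the field generated by the costs.*

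**Proof.** Apply a fractional polymorphism to optimal solutions of a weighted lift. By (1), the expected cost is at most the optimum, so every outcome is optimal. This proves the first statement.

Let $M$ have a row for each node $(v,a)$ of $\mathbf A^k$, a column for each $k$-ary operation $f$, and entries $c_v(f(a))-\frac1k\sum_jc_v(a_j)$. Take $\lambda,w$ from Fact 4. The uniform distribution on projections lies in the kernel of $M$. Add it to $\lambda$ and normalize. Then $\lambda$ is a fractional polymorphism whose support contains the projections.

Since $0\le w^\top M\lambda\le0$, the vector $M^\top w$ vanishes on the support of $\lambda$. It is positive elsewhere. Up to an additive constant, $(M^\top w)_f$ is the cost of $f$ under the weights $w$. Hence the optimal solutions of $\mathbf A^k$ form the support of $\lambda$.

Finally, a $k$-ary $f\in\mathcal C(\mathbf A)$ applied to the projections gives $f$ itself. The projections are optimal, so $f$ is optimal too. ∎

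**Lemma 2.** *There is a unary $\rho\in\mathcal C(\mathbf A)$ with $\rho\circ\rho=\rho$ whose image is a subtemplate $\mathbf K$, called a core, such that:*

1. *if $f\in\mathcal C(\mathbf A)$, then $\rho\circ f$ restricts to a member of $\mathcal C(\mathbf K)$;*
2. *if $g\in\mathcal C(\mathbf K)$, then $g(\rho(\cdot),\dots,\rho(\cdot))\in\mathcal C(\mathbf A)$;*
3. *every unary member of $\mathcal C(\mathbf K)$ is bijective on every $K_v$.*

**Proof.** Choose a unary member of $\mathcal C(\mathbf A)$ with the smallest total image size, and let $\rho$ be a power of it with $\rho\circ\rho=\rho$. Every weighted lift has the same optimum in $\mathbf A$ and in $\mathbf K$, because $\rho$ preserves optimal solutions. This gives 1 and 2. Statement 3 follows from 2 and minimality. ∎

### 6.3 The reduction

**Proposition 1.** *Suppose that $\mathcal C(\mathbf A(I))$ contains no cyclic operation. With zero costs, feasibility is NP-hard on lifts of $I$. With product-based costs, deciding $\Pi(e)\ge t$ is NP-hard on lifts of $I$ with unary exponents.*

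**Proof.** Write $\mathbf A=\mathbf A(I)$, let $S=\prod_vA_v$, and fix a prime $q>|S|$. Operations of $\mathbf A$ act coordinatewise on $S$ and are determined by this action. Consider the relation

$$R=\{(f(a))_{a\in S^q}: f\in\mathcal C(\mathbf A)\text{ of arity }q\}.$$

Applying a $q$-ary polymorphism of $R$ to the tuples given by the projections shows that it is the action of a member of $\mathcal C(\mathbf A)$. It is therefore not cyclic. By Fact 2, the CSP of $R$ is NP-complete.

Given an instance of this CSP with $n$ constraints, take $n$ copies of $\mathbf A^q$ with the weights of Lemma 1. Suppose that one variable occupies position $a$ in constraint $i$ and position $a'$ in constraint $i'$. For every $v$, merge node $(v,a_v)$ of copy $i$ with node $(v,a'_v)$ of copy $i'$, where $a_v\in A_v^q$ is the $v$-component of $a$. Whenever two nodes are merged, add their weights and also merge their parents of equal type. This produces a lift $J$ in polynomial time.

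An element determines its restrictions, so merging parents adds no further condition. The solutions of $J$ are thus the lists $(f_1,\dots,f_n)$ of operations with $f_i(a)=f_{i'}(a')$ for all the pairs above. The CSP instance is satisfiable exactly when such a list exists inside $\mathcal C(\mathbf A)$.

With zero costs, every operation belongs to $\mathcal C(\mathbf A)$, and the reduction is complete.

With product-based costs, let $\beta$ be the optimum of one copy. Choose a rational $\delta>0$ such that its nonoptimal solutions cost at least $\beta+\delta$. In the satisfiable case, $J$ has a solution of cost $n\beta$. Otherwise all its solutions, if any, cost at least $n\beta+\delta$.

It remains to round the weights. Let $B$ be an integer bound on the costs, and let $N$ be the least integer with $N\delta>2B|J|+2$. Compute integers $w'_z$ and $\alpha$ with

$$Nw_z<w'_z\le Nw_z+2,\qquad 0<\alpha-Nn\beta-2B|J|\le2.$$

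This takes polynomial time, since $\beta$ and the weights of one copy are fixed rational expressions in logarithms of rationals. The exponents $w'_z$ are positive and polynomially bounded. With them, the optimum is below $\alpha$ in the satisfiable case, and every solution costs more than $\alpha$ in the other case. Take $t=2^{-\alpha}$. ∎

## 7 Analysis of querying a min-based network

Fix a finite set $\Delta$ of total relations and a set $O\subseteq D$. Let $\mathrm{Feas}(\Delta,O)$ be the feasibility problem for instances over $\Delta$ whose observed values lie in $O$.

### 7.1 From a cyclic selector to a tractable CSP

**Definition 7.** A *set solution* of an instance is a family of sets $T_v\subseteq D$ such that $T_v\subseteq\{e_v\}$ at each observed node and, at every node,

$$\forall x\in\prod_{u\in pa(v)}T_u\quad\exists y\in T_v:\ (x,y)\in G_v.\tag{2}$$

A feasible configuration gives a set solution made of singletons. Conversely, (2) lets us choose values in the sets $T_v$ in topological order, starting at the roots. So an instance is feasible if and only if it has a set solution.

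**Proposition 2.** *If $(\Delta,O)$ has a cyclic selector, then $\mathrm{Feas}(\Delta,O)$ is in P.*

**Proof.** The existence of a set solution is a CSP with finitely many relations on the fixed domain $2^D$. Given a selector $F$, define

$$F^*(T^1,\dots,T^p)=\bigcup\{F(a_1,\dots,a_p):a_j\in T^j\text{ for all }j\}.$$

This operation is cyclic by (S1), and it preserves the evidence constraints by (S2).

Suppose that $(T_1^j,\dots,T_r^j;T^j)$ satisfies (2) for a relation $G$, for $j=1,\dots,p$. Let $x_i\in F^*(T_i^1,\dots,T_i^p)$ for each $i$. Choose $x_i^j\in T_i^j$ with $x_i\in F(x_i^1,\dots,x_i^p)$, and then $y^j\in T^j$ with $(x^j,y^j)\in G$. By (S3), we have $(x,y)\in G$ for some

$$y\in F(y^1,\dots,y^p)\subseteq F^*(T^1,\dots,T^p).$$

Hence $F^*$ is a polymorphism, and Fact 3 applies. ∎

### 7.2 From histories to a cyclic selector

We first make the arity of a cyclic operation independent of the number of histories. Write $\varsigma$ for the cyclic shift. For a $k$-ary operation $g$, put

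$$\hat g(x)=(g(x),g(\varsigma x),\dots,g(\varsigma^{k-1}x)).$$

The map $\hat g$ commutes with $\varsigma$, and $\widehat{f\circ\hat g}=\hat f\circ\hat g$ for $k$-ary $f$. For $k\ge2$, the operation $g$ is cyclic exactly when all values of $\hat g$ are constant tuples.

**Lemma 3.** *If $\mathcal C(\mathbf A(I))$ contains a cyclic operation, then $\mathbf A(I)$ has a cyclic operation of arity $p$.*

**Proof.** By Lemma 2, a core $\mathbf K$ has a cyclic $f\in\mathcal C(\mathbf K)$, and $\sigma\mapsto f(\sigma,\dots,\sigma)$ is bijective. Composing with the inverse of this map, which is one of its powers, makes $f$ idempotent. It then preserves every fibre $Y$ of $\mathbf K$.

A history is determined by its value and its restrictions, so $|Y|\le|D|<p$. By Fact 1, some $p$-ary operation $f_Y$ of $\mathbf K$ is cyclic on $Y$.

Start with a $p$-ary projection $g$. Visit the nodes $v$ in topological order, and at each node visit all $x\in K_v^p$. At that point $\hat g$ already makes all tuples at the parents of $v$ constant. The entries of $\hat g(x)$ therefore lie in one fibre $Y$. Replace $g$ by $f_Y\circ\hat g$. This makes $\hat g(x)$ constant and keeps the earlier images constant.

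The final $g$ is cyclic on $\mathbf K$. Precomposing it with $\rho$ gives the result. ∎

**Proposition 3.** *If $(\Delta,O)$ has no cyclic selector, then $\mathrm{Feas}(\Delta,O)$ is NP-complete, even at depth at most $\ell=|D|^{p+1}+1$.*

**Proof.** Let $r\ge1$ bound the numbers of parents in $\Delta$. We build an instance $U$ in levels $1,\dots,\ell$. At each level, consider every choice of:

- a relation $G\in\Delta$;
- a list of distinct parents for $G$ from lower levels;
- either no evidence or an observed value in $O$.

If a node with these data would have a history, create $r|D|$ such nodes, called *twins*.

Give $\mathbf A(U)$ zero costs. By Proposition 1 and Lemma 3, it suffices to show that a cyclic operation $f$ of arity $p$ on $\mathbf A(U)$ would yield a selector.

Say that a node $v$ *witnesses* $(a,y)\in D^p\times D$ if it has histories $\sigma^1,\dots,\sigma^p$ with values $a_1,\dots,a_p$ and $\operatorname{val}f_v(\sigma^1,\dots,\sigma^p)=y$. For $0\le i\le\ell$, let $F_i(a)$ be the set of $y$ such that:

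- at least $r$ nodes of level at most $i$ witness $(a,y)$;
- if $a=(b,\dots,b)$ with $b\in O$, then $y=b$.

Each $F_i$ satisfies (S1) and (S2). These maps increase with $i$, and there are only $|D|^{p+1}$ pairs $(a,y)$. Hence $F_i=F_{i+1}$ for some $i<\ell$.

We check (S3) for this $F_i$. Take rows $(x^j,y^j)\in G$, and values $x_k\in F_i(x_k^1,\dots,x_k^p)$ for each parent position $k$. There are at most $r$ positions, so we can choose distinct witnesses $v_k$ of level at most $i$, with histories $\sigma_k^1,\dots,\sigma_k^p$.

Consider the twins of level $i+1$ with relation $G$ and parents $(v_k)_k$. Take those with evidence $b$ if all $y^j$ equal some $b\in O$, and those without evidence otherwise. They exist, because each $\tau^j=(y^j;(\sigma_k^j)_k)$ is a history for them.

At each twin $v$, the restrictions of $f_v(\tau^1,\dots,\tau^p)$ have the values $x_k$. Its own value $y_v$ therefore satisfies $(x,y_v)\in G$ and respects the evidence. At least $r$ twins give the same value $y$. Thus

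$$y\in F_{i+1}(y^1,\dots,y^p)=F_i(y^1,\dots,y^p),$$

which proves (S3). ∎

**Proof of Theorem 1.** We have $\Pi(e)\ge t$ exactly when the instance is feasible over $\Gamma_t$. Proposition 3 gives part 2.

Under the hypothesis of part 1, Proposition 2 computes $\Pi(e)$ by testing the finitely many positive degrees of $\Gamma$. Extend the evidence one variable at a time, each time choosing a value that preserves its possibility. The result is an MPE instantiation, and its restriction to $Q$ is a MAP instantiation. ∎

### 7.3 Boolean variables and other consequences

Let $D_0$ be the least set containing $y$ whenever $(x,y)\in G\in\Delta$ and all entries of $x$ lie in $D_0$. Call $\Delta$ *deterministic* if, in each of its relations, every tuple $x$ over $D_0$ allows only one $y$.

**Corollary 1.** *Let $D=\{0,1\}$. Min-based MAP and MPE over $\Gamma$ are polynomial if each cut is deterministic or is preserved by one of conjunction, disjunction, majority and ternary exclusive or. Otherwise their decision problems are NP-complete.*

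**Proof.** Here $p=3$. The ternary forms of the four operations are single-valued selectors for the relations they preserve. For a deterministic cut, take $F(a,a,a)=\{a\}$ for $a\in D_0$, and empty values elsewhere.

Conversely, let $F$ be a selector for a cut that is not deterministic. By (S2), (S3) and induction, $F(a,a,a)=\{a\}$ for $a\in D_0$. Some tuple over $D_0$ allows both outputs, so (S3) shows that $F$ is nowhere empty. It is thus determined by $X=F(0,0,1)$ and $X'=F(0,1,1)$. There are three cases.

- *Both are singletons.* Then $F$ is one of the four operations.
- *Exactly one is a singleton.* Suppose it is $\{0\}$, the other case being dual. Take two rows $(x,y)$ and $(x',y')$ of a relation. Coordinatewise, $x\wedge x'$ belongs to both $F(x,x,x')$ and $F(x,x',x')$. One of $F(y,y,y')$ and $F(y,y',y')$ equals $\{y\wedge y'\}$. By (S3), conjunction preserves the relation.
- *Both equal $\{0,1\}$.* By (S3), the tuples allowing a given output are closed under coordinatewise mixing, so they form a subcube or the empty set. The two sets cover the cube. Hence one is the whole cube, or they are complementary halves. In either case the relation is defined by a 2CNF formula and is preserved by majority. ∎

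**Example 3.** Take the vacuous prior and the NAND table, whose rows of degree 1 are $001,011,101,110$. This library is not deterministic, and none of the four operations preserves NAND. Inference is therefore NP-complete. The two chain rules agree on $0/1$ tables, so this recovers all the hardness statements of [15].

**Corollary 2.** *Each of the following problems is in P or NP-complete.*

1. *Deciding $\Pr(e)>0$, for arbitrary evidence $e$, in Bayesian networks over a fixed finite set of tables on a finite domain.*
2. *The problem MCSAT of [11] over a fixed finite algebra of finite signature: given a circuit with constants and any number of outputs, decide whether some input makes all outputs equal.*

**Proof.** The first problem is feasibility for the supports of the tables, which are total relations.

For the second, let $\Delta$ consist of a free root, the constant roots, a copy gate and the graphs of the basic operations. Copy gates allow repeated inputs. MCSAT is the disjunction of the problems $\mathrm{Feas}(\Delta,\{a\})$ over $a\in D$. Each of these reduces to MCSAT by taking as outputs the observed nodes and the constant $a$. Propositions 2 and 3 now apply to both problems. ∎

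## 8 Analysis of querying a product-based network

The main step towards Theorem 2 is the following.

**Proposition 4.** *Let $I$ be a feasible weighted instance, and give $\mathbf A=\mathbf A(I)$ its product-based costs. If $\mathcal C(\mathbf A)$ contains a cyclic operation, then $LP(I)$ is exact.*

Applying [12] to $\mathbf A$ would require removing every *history* that occurs in no solution of $I$, and there may be exponentially many histories. Our program removes only *values*. Set solutions will show that this is enough.

### 8.1 Definition of the admissible histories

Call a history $\sigma$ of $v$ *admissible* if its restrictions are admissible and $\operatorname{val}\sigma\in T_v$ for some set solution $T$ of $I$. Every value in $D_v$ meets the second condition. Since $I$ is feasible, the admissible histories form a subtemplate $\mathbf L$.

**Lemma 4.** *Every operation $f$ of $\mathbf A$ preserves $\mathbf L$.*

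**Proof.** Let $f$ have arity $k$. Given set solutions $T^1,\dots,T^k$, put

$$T_v=\{\operatorname{val}f(\tau^1,\dots,\tau^k):\tau^j\in A_v,\ \operatorname{val}\tau^j\in T_v^j\text{ for all }j\}.$$

These sets respect the evidence. To check (2) at $v$, take $x_u\in T_u$ for each parent $u$, with witnessing histories $\tau_u^j$. By (2) for $T^j$, the family $(\tau_u^j)_u$ extends to a history $\tau^j$ of $v$ with value in $T_v^j$. The value of $f(\tau^1,\dots,\tau^k)$ lies in $T_v$ and is allowed by $x$. So $T$ is a set solution.

Given admissible $\sigma^1,\dots,\sigma^k\in A_v$, choose $T^j$ with $\operatorname{val}\sigma^j\in T_v^j$. Then $\operatorname{val}f(\sigma^1,\dots,\sigma^k)\in T_v$. The restrictions of this history are admissible by induction along the DAG. ∎

By Lemma 1, some fractional polymorphism of $\mathbf A$ has a cyclic operation in its support. Restricting it to $\mathbf L$ shows that $\mathcal C(\mathbf L)$ contains a cyclic operation. Let $\mathbf K=\rho(\mathbf L)$ be a core of $\mathbf L$, and write $\mathcal C=\mathcal C(\mathbf K)$. It also contains a cyclic operation.

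We shall prove that $\mathcal C$ contains symmetric operations of all arities. Order the nodes topologically, fix a node $v$, and assume inductively:

**(H)** For every $m$, some $m$-ary member of $\mathcal C$ is symmetric on all $K_u$ with $u<v$.

This is vacuous at the first node. Until the induction is complete, fractional polymorphisms are those of $\mathbf K$.

**Lemma 5.** *Every member of $\mathcal C$ is idempotent on $K_u$ for $u<v$. In particular, it preserves each fibre of $K_v$.*

**Proof.** By identifying arguments, it suffices to treat a unary $g\in\mathcal C$. It is bijective, so $g^m$ is the identity for some $m\ge1$. Take an $m$-ary $f$ from (H). The map

$$\sigma\mapsto f(\sigma,g\sigma,\dots,g^{m-1}\sigma)$$

belongs to $\mathcal C$ and is therefore injective. For $\sigma\in K_u$ with $u<v$, it takes the same value at $\sigma$ and at $g\sigma$. Hence $g\sigma=\sigma$. ∎

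### 8.2 From an invariant relation to a penalty function

Fix a fibre $Y\subseteq K_v$, and let $\alpha_u$, for $u\in pa(v)$, be the common restrictions of its elements.

**Lemma 6.** *Let $R\subseteq Y^2$ be nonempty, preserved by $\mathcal C$, and disjoint from the diagonal. Then there is $h:Y^2\to[0,\infty]$ such that:*

1. *$h$ vanishes exactly on $R$;*
2. *$h(\sigma,\sigma)<\infty$ for every $\sigma\in Y$;*
3. *for every $n$-ary fractional polymorphism $f$ and all $x,x'\in Y^n$,*

$$\mathbb E\,h(f(x),f(x'))\le\frac1n\sum_jh(x_j,x'_j).\tag{3}$$

**Proof.** List $R$ as $(a_1,b_1),\dots,(a_k,b_k)$. The tuples $a,b\in Y^k$ are distinct. Weight $\mathbf K^k$ and $\mathbf K^1$ as in Lemma 1, with optima $\beta_k$ and $\beta_1$. Choose $\delta>0$ such that the nonoptimal solutions of $\mathbf K^1$ cost at least $\beta_1+\delta$, and choose $N$ with $N\delta>\beta_k$.

Build a lift $J$ from three parts:

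- a copy of $\mathbf K^k$;
- a copy of $\mathbf K^1$, with its weights multiplied by $N$;
- a further copy $Z$ of the nodes of $\mathbf K^1$ of types $u<v$, with zero weights.

For $u<v$ and $\sigma\in K_u$, merge node $(u,\sigma)$ of the second part with node $(u,(\sigma,\dots,\sigma))$ of the first, adding their weights. Then detach the nodes $(v,a)$ and $(v,b)$ of the first part from their parents. Give them instead the parents $(u,\alpha_u)$ in $Z$.

Call a solution *anchored* if it gives each node $(u,\sigma)$ of $Z$ the element $\sigma$. Let $h(\sigma,\tau)$ be the least cost of an anchored solution in $\mathbf K$ with $\sigma$ at $(v,a)$ and $\tau$ at $(v,b)$, minus $\beta_k+N\beta_1$. It is $\infty$ if there is no such solution.

*Nonnegativity and property 1.* Consider an anchored solution. If it is not optimal on the second part, it costs at least $N(\beta_1+\delta)>\beta_k+N\beta_1$.

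Otherwise it is a unary member of $\mathcal C$ on that part. By Lemma 5, the former parents of $(v,a)$ and $(v,b)$ then carry the elements $\alpha_u$. So the first part carries a solution of the unmodified lift $\mathbf K^k$, that is, an operation $g$. The total cost is at least $\beta_k+N\beta_1$. Equality forces $g\in\mathcal C$, and hence $(\sigma,\tau)=(g(a),g(b))\in R$.

Conversely, the $j$-th projection on the first part and the identity on the other two show that $h(a_j,b_j)=0$.

*Property 2.* Since $\sigma$ is admissible, there is a set solution $T$ with $\operatorname{val}\sigma\in T_v$. We first build a solution in $\mathbf L$. Anchor $Z$, and put $\sigma$ at both detached nodes. No other node outside $Z$ has a parent in $Z$. By (2), we can therefore fill the remaining nodes in topological order, giving each node of type $u$ a history with value in $T_u$. All these histories are admissible. Applying $\rho$, which fixes $\mathbf K$ pointwise, gives the required anchored solution in $\mathbf K$.

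*Property 3.* By Lemma 5, members of $\mathcal C$ map anchored solutions to anchored solutions. If the right side of (3) is finite, apply $f$ to solutions attaining its terms and use (1). ∎

### 8.3 From cyclic to symmetric operations

Consider maps $\Phi=(g_1,\dots,g_m)$ whose components are $m$-ary members of $\mathcal C$. They send each $K_u^m$ to itself, and $Y^m$ to itself. Call a random such map *balanced* if, for all $u$ and $x\in K_u^m$,

$$\mathbb E\sum_ic_u(g_i(x))\le\sum_ic_u(x_i).$$

Mixtures of balanced maps are balanced, as are compositions of independent ones.

**Lemma 7.** *Let $H$ be the group of cyclic shifts, or of all permutations, of $m$ coordinates. Suppose that a balanced map always commutes with $H$ on $Y^m$, and with positive probability sends all of $Y^m$ to constant tuples. Then some $m$-ary fractional polymorphism is always $H$-invariant on $Y$.*

**Proof.** Compose $n$ independent copies of the map. A map commuting with $H$ keeps constant tuples constant. So the probability that the composite sends all of $Y^m$ to constant tuples tends to 1.

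There are finitely many maps, so the laws of the composites have a limit point. This law is balanced. On $Y^m$, every map in its support commutes with $H$ and takes only constant tuples as values, so its components are $H$-invariant there. A uniformly chosen component satisfies (1). ∎

**Lemma 8.** *For every $m\ge2$, some $m$-ary fractional polymorphism is always symmetric on $Y$.*

**Proof.** By Lemma 1, there is a fractional polymorphism $g$ of some arity $k\ge2$ that is cyclic with positive probability. Lemma 7, applied to $\hat g$, gives a $k$-ary fractional polymorphism $f$ that is always cyclic on $Y$.

We argue by induction on $m$. Consider all balanced maps that always commute on $Y^m$ with every permutation of the coordinates. Let $\mathcal E$ be the union of their supports. It contains the identity and is closed under composition. By taking a mixture, it is the support of a single such balanced map.

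The set $\mathcal E$ is also closed under componentwise application of any $n$-ary member of $\mathcal C$. Indeed, draw that operation from the fractional polymorphism of Lemma 1, and draw its $n$ arguments independently from the balanced map with support $\mathcal E$. The result is balanced and commutes with permutations on $Y^m$.

*Claim: for $x\in Y^m$ and $i\ne j$, some $\Phi\in\mathcal E$ satisfies $\Phi(x)_i=\Phi(x)_j$.*

We may take $(i,j)=(1,2)$. Put

$$X=\{\Phi(x):\Phi\in\mathcal E\},\qquad R=\{(z_1,z_2):z\in X\}.$$

The relation $R$ is preserved by $\mathcal C$. If the claim fails, Lemma 6 provides a function $h$ that is positive and finite on the diagonal.

*Case $m=2$.* The exchange of coordinates belongs to $\mathcal E$, so $R$ is symmetric. Choose $(a,b)\in R$ minimizing $d=h(a,a)$. Let $z=(a,b,a,b,\dots)\in Y^k$, and obtain $\bar z$ by exchanging $a$ and $b$. We always have $(f(z),f(\bar z))\in R$, so $h(f(z),f(z))\ge d$.

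The $k$ cyclically consecutive pairs of $z$ lie in $R$, except for one pair $(a,a)$ when $k$ is odd. Since $f(z)=f(\varsigma z)$, inequality (3) gives $d\le d/k$. This is impossible because $0<d<\infty$.

*Case $m\ge3$.* Let $s$ be the $(m-1)$-ary fractional polymorphism given by induction, and let $z_{-l}$ be $z$ without its $l$-th entry. The random map

$$\Phi_s(z)=(s(z_{-1}),\dots,s(z_{-m}))$$

is balanced and commutes with permutations on $Y^m$. It therefore defines a Markov chain on the finite set $X$. Draw $z$ from a stationary law, independently of $s$. Then $z'=\Phi_s(z)$ has the same law as $z$.

Put $d_l=\mathbb E\,h(z_l,z_l)$ and $b=\mathbb E\,h(z_2,z_1)$. By (3), each $d_l$ is at most the mean of the others. They are thus all equal to some $d$, with $0<d<\infty$. Recall that $h(z_1,z_2)=0$.

Applying $s$ to the pairs $(z_1,z_2),(z_3,z_3),\dots,(z_m,z_m)$ gives $(z'_2,z'_1)$. Hence

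$$(m-1)b\le(m-2)d.$$

Applying $s$ to the pairs $(z_1,z_2),(z_2,z_1),(z_4,z_4),\dots,(z_m,z_m)$ gives $(z'_3,z'_3)$. Hence

$$(m-1)d\le b+(m-3)d.$$

Together these give $2d\le b\le d$, a contradiction. The claim is proved.

Members of $\mathcal E$ commute with transpositions on $Y^m$, so they preserve equalities between coordinates. Composing maps supplied by the claim, for one tuple and one pair of coordinates at a time, gives a member of $\mathcal E$ that sends all of $Y^m$ to constant tuples. Lemma 7 completes the proof. ∎

**Lemma 9.** *The set $\mathcal C$ contains a symmetric operation of every arity.*

**Proof.** We complete the induction by extending (H) to $v$. Fix $m\ge2$ and an $m$-ary $f$ as in (H). Say that $f$ is *symmetric at* $x$ if $f(\gamma x)$ does not depend on the permutation $\gamma$.

For $x\in K_v^m$, the $m!$ elements $f(\gamma x)$ have the same restrictions by (H), so they lie in one fibre $Y$. By Lemma 8, some $s\in\mathcal C$ of arity $m!$ is symmetric on $Y$. The operation

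$$z\mapsto s\big((f(\gamma z))_\gamma\big)$$

belongs to $\mathcal C$. It is symmetric at $x$ and at every tuple at which $f$ was symmetric. Replace $f$ by it, and repeat for all $x\in K_v^m$. ∎

### 8.4 From the linear program to an explanation

**Proof of Proposition 4.** Call a family of probability distributions $\nu_v$ on $L_v$ *consistent* if restriction sends $\nu_v$ to $\nu_u$ for each parent $u$ of $v$. Its cost is $\sum_vw_v\mathbb E_{\nu_v}c_v$.

A feasible point $\mu$ of $LP(I)$ gives a consistent family of the same cost, built in topological order. To sample from $\nu_v$, draw a row $(x,y)$ from $\mu_v$. For each parent $u$, independently draw a history from $\nu_u$ conditioned on having value $x_u$. Combine these histories with the value $y$. The result is admissible because $y\in D_v$, and the constraints of $LP(I)$ give consistency.

Now take a consistent family $\nu$ of minimum cost. Its cost is at most the optimum of $LP(I)$. Consistent families form a rational polytope, so we may take $\nu$ rational, with common denominator $m$. Let $a_v\in L_v^m$ list each history $\sigma$ exactly $m\nu_v(\sigma)$ times. Then $a_v|_u$ is a permutation of $a_u$.

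For an $m$-ary operation $f$ of $\mathbf L$, let $\nu_v^f$ be the law of $f(\gamma a_v)$ for a uniformly random permutation $\gamma$. The family $\nu^f$ is consistent. If $f$ is drawn from a fractional polymorphism of $\mathbf L$, then (1) shows that the expected cost of $\nu^f$ is at most the cost of $\nu$. By minimality and Lemma 1, $\nu^f$ has minimum cost for every $m$-ary $f\in\mathcal C(\mathbf L)$.

By Lemmas 9 and 2, one such $f$ is symmetric. Every $\nu_v^f$ is then a point mass. These points form a solution of $I$ whose cost is at most the optimum of $LP(I)$. Hence $LP(I)$ is exact. ∎

**Proof of Theorem 2.** Suppose that the support has no cyclic selector. By Proposition 3, feasibility is NP-hard at bounded depth. Let $\varepsilon$ be the least positive degree in $\Gamma$. For a network with $n$ nodes and all exponents 1, feasibility is equivalent to $\Pi(e)\ge\varepsilon^n$.

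Suppose instead that $LP(I)$ is not exact for some feasible $I$. By Proposition 4, $\mathcal C(\mathbf A(I))$ contains no cyclic operation. Proposition 1 gives NP-hardness on lifts of $I$, whose depth is bounded. This proves part 2.

Under the hypotheses of part 1, test feasibility with Proposition 2. If the instance is infeasible, then $\Pi(e)=0$. Otherwise compute each set $D_v$ by further feasibility tests, and form $LP(I)$, which has polynomial size.

Let $b$ be a common denominator of the degrees in $\Gamma$, and let $W=\sum_vw_v$. Then $\Pi(e)$ is an integer multiple of $b^{-W}$. Approximate each objective coefficient within $b^{-W}/(16n)$ by a nonnegative rational, and solve the resulting program. Since each $\mu_v$ is a probability distribution, this gives $-\log\Pi(e)$ within $b^{-W}/16$. Exponentiating to the same precision and rounding to the nearest multiple of $b^{-W}$ recovers $\Pi(e)$ exactly. Only polynomially many bits are needed, because the exponents are unary.

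Optimal instantiations follow by extending the evidence, as in the proof of Theorem 1. ∎

## 9 Conclusions

The NP-completeness theorem for possibilistic networks extends to a classification of all finite libraries of tables. With unrestricted evidence, MAP and MPE are polynomial or NP-complete for min-based networks and for product-based networks with unary exponents. In the polynomial cases, conditional degrees $\Pi(q\mid e)$ are also computable in polynomial time, since both conditioning rules depend only on $\Pi(q,e)$ and $\Pi(e)$.

Two questions are left open. The min-based criterion is decidable, but we have not shown that the product-based one is. The reduction in Proposition 1 also uses exponents, so Theorem 2 does not classify product-based networks in which every exponent must equal 1.
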